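\documentclass[a4paper,10pt]{article}
\usepackage{mathptmx,amsmath,amsfonts,amsthm,amssymb,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Optimal Bias Distributions of the Symmetric Tardos Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the binary symmetric Tardos scheme, a bias distribution is judged by the expected coalition score under the worst attack of $c$ pirates. The Gauss-Legendre distributions of Nuida et al., which have $\lceil c/2\rceil$ points, have been described as the maximizers of this score. We show that they are maximizers for $c\le 8$, but not for $c=9$ or for any $c\ge 27$. Our main result is that for large $c$, every maximizer has $c^{2/3}$ points up to a factor $O(\sqrt{\ln c})$, and every minimax attack is deterministic for all but a vanishing fraction of the possible symbol counts. The maximum exceeds its limit $2/\pi$ by $\Theta(c^{-1/2})$, whereas the Gauss-Legendre distributions gain only $O(c^{-1})$. We also give an explicit distribution that is provably secure with code length constant $\frac12\pi^2-2/\sqrt c$, for large $c$ and a fixed probability of missing the coalition.
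\end{abstract}

\section{Introduction}

A distributor who wants to find the source of a leak can prepare two watermarked versions of each segment of his content, and give every user a different sequence of versions. Users who \textit{collude} can mix their copies. They are limited only by the \textit{marking assumption}: in a segment where they all hold the same version, they must output that version. The distributor then wants to identify one of at most $c$ pirates among $n$ users with few segments. He accepts a probability $\eps_1$ of accusing some innocent user, and a probability $\eps_2$ of accusing no pirate.

In the Tardos scheme, each segment has a secret bias, which determines how often each version is handed out. The distribution of the biases determines how fast the coalition collects evidence against itself. This paper asks which distributions make that rate as large as possible.

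\subsection{Related work}

Tardos~\cite{tardos} constructed codes of length $\ell=d_\ell c^2\ln(n/\eps_1)$ with constant $d_\ell$, and \v{S}kori\'c et al.~\cite{skoric} introduced the symmetric score function. For this score, Laarhoven and de Weger~\cite{ldw14} proved that $d_\ell=\frac12\pi^2+O(c^{-1/3})$ suffices, with a positive correction term; see also~\cite{so}. Other score functions reach the smaller limit $d_\ell=2$~\cite{osd}, which matches the capacity~\cite{at,hm}. We consider only the symmetric score.

Hagiwara et al.~\cite{hhi} proposed finite distributions for which the expected coalition score does not depend on the attack. Nuida et al.~\cite{nuida07} proved that \textit{among these}, the Gauss-Legendre distributions have the fewest points, and later combined them with the symmetric score~\cite{nuida09}. Laarhoven and de Weger~\cite{ldw13} proved that these distributions converge to the arcsine distribution. They also state the result of~\cite{nuida07} in a stronger form, namely that the Gauss-Legendre distributions maximize the expected coalition score against pirates who minimize it~\cite[Section~2.2 and Lemma~1]{ldw13}. That form is not what \cite[Theorem~3]{nuida07} asserts, and we know of no study of the actual maximizers.

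A related problem is the number of points of the capacity-achieving input of the binomial channel with $c$ trials. Abbott and Machta~\cite{am} predicted the exponent $2/3$ for it, from a heuristic calculation and numerical data. The recent bounds of Favano et al.~\cite{favano} for that problem are $\Omega(\sqrt{c\ln\ln c})$ and $O(c)$. Total positivity and Jensen's formula, which we use below, were applied to such counting problems by Dytso et al.~\cite{dytso}. Our game has a different payoff, and we make no claim about channel capacities.

\subsection{Contributions and outline}

We show that for large $c$ the best distributions do let the score depend on the attack, and that they have $c^{2/3+o(1)}$ points. We also find the order of their advantage over the Gauss-Legendre distributions. The asymptotic optimality of the arcsine distribution, which is the main conclusion of~\cite{ldw13}, remains true and receives an independent proof.

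Section~\ref{sec:pre} sets up the game, and Section~\ref{sec:res} states the results. Section~\ref{sec:value} deals with the value of the game. Sections~\ref{sec:lower} and~\ref{sec:upper} bound the number of points from below and from above. Section~\ref{sec:length} turns to code lengths, and Section~\ref{sec:disc} lists what remains open.

\section{The symmetric Tardos scheme}\label{sec:pre}

The scheme is specified by a distribution $F$, a length $\ell$ and a threshold $Z$.
\begin{itemize}
\item[(1)] \textbf{Codeword generation.} For each segment $i$, draw $p_i\sim F$ independently, and give each user an independent $\mathrm{Bernoulli}(p_i)$ symbol.
\item[(2)] \textbf{Accusation.} If the pirates output $y_i$, a user holding the symbol $x$ scores $(2y_i-1)(x-p_i)/\sqrt{p_i(1-p_i)}$. Users whose total exceeds $Z$ are accused.
\end{itemize}

\subsection{The expected coalition score}

We write $q=1-p$, and use three coordinates for a bias interchangeably:
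\[
p=\sin^2(\phi/2),\qquad \phi\in[0,\pi],\qquad t=\ln(p/q).
\]
A dot denotes $d/d\phi=\sqrt{pq}\,d/dp=(pq)^{-1/2}\,d/dt$. The arcsine distribution is $d\phi/\pi$. For real $z\in[0,c]$ let $B_z=\binom cz p^zq^{c-z}$.

The \textit{tally} of a segment is the number of ones held by the $c$ pirates. An \textit{attack} is a vector $\theta\in[0,1]^{c+1}$ with $\theta_0=0$ and $\theta_c=1$, where $\theta_j$ is the probability of outputting a one at tally $j$. Put $f=\sum_j\theta_jB_j$. Since $\dot B_j=B_j\,(j-cp)/\sqrt{pq}$, the expected coalition score per segment is
\[
\tilde\mu(F,\theta)=2\int\dot f\,dF .
\]
This formula makes sense for every distribution $F$ on $[0,1]$. For the arcsine distribution it gives $2/\pi$ for every attack. We define
\[
\tilde\mu_c(F)=\min_\theta\tilde\mu(F,\theta),\qquad \mu_c=\max_F\tilde\mu_c(F).
\]
A distribution is \textit{optimal} if it attains $\mu_c$. An attack is \textit{optimal} if it minimizes $\max_F\tilde\mu(F,\theta)$.

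\subsection{Discrete Gauss-Legendre distributions}

Let $\nu=\lceil c/2\rceil$, and let $x_k$ and $A_k$ be the nodes and weights of the $\nu$-point Gauss-Legendre rule on $[-1,1]$. The distribution $F_c^{\rm GL}$ gives the point $(1+x_k)/2$ the mass
\[
\frac{A_k}{N_\nu\sqrt{1-x_k^2}},\qquad\text{where}\qquad N_\nu=\sum_{k=1}^\nu\frac{A_k}{\sqrt{1-x_k^2}} .
\]
The rule integrates $df/dp$ exactly, so $\tilde\mu(F_c^{\rm GL},\theta)=2/N_\nu$ for every attack.

\subsection{The exact optimum}\label{sec:opt}

By the minimax theorem, optimal distributions and attacks exist, and any optimal $F$ and $\theta$ form a saddle point. Write $\mu=\mu_c\ge2/\pi$. The first saddle point condition is
\begin{equation}
E:=\mu-2\dot f\ \ge0\ \text{ on }[0,\pi],\qquad E=0\ \text{ on the support of }F. \label{eq:E}
\end{equation}
Here $E$ is a trigonometric polynomial of degree at most $c$, with $E(0)=E(\pi)=\mu$. So $F$ has $m\le c$ points $p_1<\dots<p_m$, each at least a double zero of $E$. We call their masses $w_k$. Since $|df/dp|\le c$, condition \eqref{eq:E} also gives
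\begin{equation}
(p_kq_k)^{-1/2}\le\pi c,\qquad |t_k|\le T:=2\ln(\pi c). \label{eq:T}
\end{equation}
For the second condition, define
\[
b(z)=\sum_{k=1}^m a_k(z-cp_k)e^{t_kz},\qquad a_k=\frac{w_kq_k^c}{\sqrt{p_kq_k}},\qquad b_j=\binom cj b(j)=\int\dot B_j\,dF .
\]
As $\theta$ minimizes $\sum_j\theta_jb_j$, for $0<j<c$ we have
\begin{equation}
b(j)>0\ \Rightarrow\ \theta_j=0,\qquad b(j)<0\ \Rightarrow\ \theta_j=1. \label{eq:b}
\end{equation}
By Rolle's theorem $b$ has at most $2m-1$ real zeros, counted with multiplicity. They all lie in $(0,c)$.

\section{Main results}\label{sec:res}

We first compare the optimum with the Gauss-Legendre distributions.

\begin{theorem}\label{thm:value}
Let $c\ge2$.
\begin{itemize}
\item[(a)] The value of the game satisfies $\displaystyle \pi-\frac{4}{\sqrt{\pi c}}\le\frac{2}{\mu_c}\le\pi-\frac{2}{3\sqrt c}$.
\item[(b)] We have $\displaystyle\frac{2}{\tilde\mu_c(F_c^{\rm GL})}\ge\pi-\frac{9\pi}{8(c+1)}$. The distribution $F_c^{\rm GL}$ is optimal for $c\le8$. For $c=9$ and for all $c\ge27$ it is not optimal, and neither is any other distribution whose expected coalition score is independent of the attack.
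\item[(c)] As $c\to\infty$, any sequence of optimal distributions converges weakly to the arcsine distribution.
\end{itemize}
\end{theorem}

Our main result describes the optimal strategies of both players.

\begin{theorem}\label{thm:main}
There is a constant $C$ such that the following holds for all sufficiently large $c$. The number $m$ of points of any optimal distribution satisfies
\[
C^{-1}c^{2/3}\le m\le C\,c^{2/3}\sqrt{\ln c}.
\]
Any optimal attack has $\theta_j\in\{0,1\}$ for all but at most $Cc^{2/3}\sqrt{\ln c}$ tallies $j$, and it is never identically $0$ or identically $1$ on $Cc^{1/3}$ consecutive tallies.
\end{theorem}

So an optimal attack switches back and forth between the two symbols many times as the tally grows, unlike the interleaving attack $\theta_j=j/c$.

A gain of the right order can be had without solving the game. Let $\delta=1/(4c)$ and $w=\frac43\sqrt{\delta(1-\delta)}$. Let $F_c^\circ$ have density $1/(N^\circ\sqrt{pq})$ on $[\delta,1-\delta]$ and a point mass $w/N^\circ$ at each of $\delta$ and $1-\delta$, where
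\begin{equation}
N^\circ=\pi-4\arcsin\sqrt\delta+2w\ \le\ \pi-\frac2{3\sqrt c}. \label{eq:N}
\end{equation}

\begin{corollary}\label{cor}
For every $\eps_2>0$ there is a $c_0$ with the following property. Let $n\ge c\ge c_0$ and $\eps_1\in(0,1)$. The symmetric Tardos scheme with distribution $F_c^\circ$, length
\[
\ell=\left\lceil\left(\frac{\pi^2}2-\frac2{\sqrt c}\right)c^2\ln(n/\eps_1)\right\rceil
\]
and a suitable threshold has error probabilities at most $\eps_1$ and $\eps_2$, against any strategy of at most $c$ pirates that obeys the marking assumption.
\end{corollary}

\section{Proof of Theorem~\ref{thm:value}}\label{sec:value}

We start with a basis that is also used later. For $-\frac12<z<c+\frac12$, let
\begin{equation}
G_z=\frac{\Gamma(c+1)}{\Gamma(z+\frac12)\Gamma(c-z+\frac12)}\int_p^1x^{z-1/2}(1-x)^{c-z-1/2}\,dx. \label{eq:G}
\end{equation}
As a function of $\phi$, this is the upper tail of the probability density proportional to $p^zq^{c-z}$. It increases with $z$, and $G_{1/2}=q^c$. Integration by parts gives $G_{j+1}-G_j=B_{j+1/2}$. Put $\varphi_j=\int_0^\pi G_j\,d\phi$ and
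\[
\lambda_j=\varphi_{j+1}-\varphi_j=\int_0^\pi B_{j+1/2}\,d\phi=\frac{\Gamma(j+1)\Gamma(c-j)}{\Gamma(j+\frac32)\Gamma(c-j+\frac12)} .
\]
The derivative of $\sum_{i>j}B_i$ is proportional to $B_{j+1/2}$ and has integral $1$. So for any real vector $\theta$,
\begin{equation}
\dot f=\sum_{j=0}^{c-1}\frac{\theta_{j+1}-\theta_j}{\lambda_j}\,B_{j+1/2}. \label{eq:fdot}
\end{equation}
The number $\varphi_0=\pi-\varphi_c$ is the mean of the density proportional to $\cos^{2c}(\phi/2)$. Since $\cos^{2c}(\phi/2)e^{c\phi^2/4}$ decreases, comparison with a half-normal density gives $\varphi_0\le2/\sqrt{\pi c}$. Log-convexity of $\Gamma$ gives $(j+\frac12)(c-j-\frac12)\le\lambda_j^{-2}\le(j+1)(c-j)$. Hence, uniformly in $j$,
\begin{equation}
\lambda_j\ge1/c,\qquad \varphi_j=2\arcsin\sqrt{j/c}+O(c^{-1/2}). \label{eq:phi}
\end{equation}

\medskip\noindent
(a): For the attack $\theta_j=(\varphi_j-\varphi_0)/(\pi-2\varphi_0)$, Equation~\eqref{eq:fdot} gives $\dot f=(G_c-G_0)/(\pi-2\varphi_0)\le1/(\pi-2\varphi_0)$. This proves the first inequality.

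For the second, take any attack. Because $\theta_0=0$, at $p=\delta$ we have
\[
\dot f=\sum_{j\ge1}\theta_jB_j\frac{j-c\delta}{\sqrt{\delta(1-\delta)}}\ \ge\ \frac fw .
\]
In the same way $\dot f\ge(1-f)/w$ at $p=1-\delta$. The integral of $\dot f\,d\phi$ between these two points is the increment of $f$. The three contributions add up to $N^\circ\int\dot f\,dF_c^\circ\ge1$. So $\tilde\mu_c(F_c^\circ)\ge2/N^\circ$, and \eqref{eq:N} applies.

\medskip\noindent
(b): F\"orster and Petras~\cite{fp} proved that
\[
\frac{A_k}{\sqrt{1-x_k^2}}\ge\frac{\pi}{\nu+\frac12}\left(1-\frac1{8(\nu+\frac12)^2(1-x_k^2)}\right).
\]
With $P_\nu$ the Legendre polynomial, $\sum_k(1-x_k^2)^{-1}=P_\nu'(1)/P_\nu(1)=\nu(\nu+1)/2$. So $N_\nu\ge\pi(\nu-\frac1{16})/(\nu+\frac12)$, which implies the stated bound. It exceeds $\pi-2/(3\sqrt c)$ when $(c+1)/\sqrt c>27\pi/16$, and this holds for $c\ge27$.

Next we use Markov's classical interpolation argument. Let $Q$ be the polynomial of degree less than $2\nu$ that matches $(1-x^2)^{-1/2}$ and its derivative at all $x_k$. It is even, so its degree is at most $c-1$. The even derivatives of $(1-x^2)^{-1/2}$ are positive, so $Q\le(1-x^2)^{-1/2}$. Also $\int_{-1}^1Q=N_\nu$. Thus
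\[
f^*=\frac1{N_\nu}\int_{-1}^{2p-1}Q(x)\,dx=\sum_{j=0}^c\theta_j^*B_j
\]
has $\theta^*_0=0$, $\theta^*_c=1$ and $2\dot f^*\le2/N_\nu$.

The vector $\theta^*$ is an affine combination of attacks. So a distribution whose score is independent of the attack scores at most $2/N_\nu$. Moreover, $F_c^{\rm GL}$ is optimal if and only if all $\theta_j^*$ lie in $[0,1]$. Indeed, if they do, then $\mu_c\le2/N_\nu$. Conversely, if $F_c^{\rm GL}$ is optimal, the double zeros in \eqref{eq:E} force an optimal attack to have $f=f^*$.

Interpolation gives the following rounded values. The other coefficients follow from $\theta^*_{c-j}=1-\theta^*_j$.
\begin{center}
\begin{tabular}{cll}
$c$&$Q(x)$&$\theta_1^*,\dots,\theta^*_{\nu-1}$\\ \hline
3&$0.919+0.919x^2$&$0.500$\\
5&$1-0.039x^2+1.680x^4$&$0.399,\ 0.296$\\
7&$0.973+1.006x^2-2.426x^4+3.877x^6$&$0.356,\ 0.173,\ 0.686$\\
9&$1-0.048x^2+4.961x^4-11.817x^6+10.121x^8$&$0.332,\ 0.077,\ 0.763,\ -0.021$
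\end{tabular}
\end{center}
This settles $c=3,5,7,9$. For $c=2$ we have $f^*=p$. For $c=4,6,8$ the pirates realize $f^*$ by ignoring one member.

\medskip\noindent
(c): Let $F$ be a weak limit of optimal distributions along a subsequence. Let $\dot u$ be a continuous probability density with compact support in $(0,\pi)$, and let $u(0)=0$. For the attack in which $\theta_j$ is the value of $u$ at $p=j/c$, the function $f$ is the Bernstein polynomial of $u$. So $\dot f\to\dot u$ uniformly, and $\int\dot u\,dF\ge1/\pi$. Hence $F\ge d\phi/\pi$, and equality holds because both have total mass $1$. \qed

\section{Proof of Theorem~\ref{thm:main}: the lower bound}\label{sec:lower}

From now on $c$ is large, and $F$ and $\theta$ are optimal. The letters $C$ and $\gamma$ denote positive absolute constants, which may change from line to line.

We use the two-constants theorem~\cite[Section~4.3]{ransford} in the following form. Suppose a function is analytic and bounded by $M$ on the unit disc, and bounded by $M'\le M$ on a real subinterval. Then it is bounded by $(M')^\kappa M^{1-\kappa}$ on the disc of radius $\frac12$, where $\kappa>0$ depends only on the subinterval.

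\begin{lemma}\label{lem:runs}
The attack $\theta$ is not identically $0$ or identically $1$ on any $Cc^{1/3}$ consecutive tallies.
\end{lemma}

The idea is that the saddle point conditions force $f$ to be extremely close to a linear function of $\phi$. The low frequencies of $\theta$ then agree with those of a smooth sequence, which leaves no room for a long run.

\begin{proof}
Let $v$ be a middle tally of such a run. Exchanging the two symbols if necessary, we may assume $c^{1/3}\le v\le c/2$. The function $f$ goes from $0$ to $1$, and $\dot f\le\mu/2=1/\pi+O(c^{-1/2})$ by Theorem~\ref{thm:value}(a). So
\begin{equation}
f=\phi/\pi+O(c^{-1/2}). \label{eq:lin}
\end{equation}
In particular $c^{-1/2}\le f\le\frac23$ at $p=v/c$. If $v\le c^{3/5}$, Chernoff's bound puts this value within $2\exp(-c^{1/15}/3)$ of $0$ or $1$, a contradiction. So let $v>c^{3/5}$.

For a small absolute constant $\eps$, fixed in Step 3, put
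\[
\alpha=\eps(v^2/c)^{1/3},\qquad\omega=\sqrt{\alpha/v},\qquad\text{so that}\quad\alpha\omega=\eps^{3/2}\sqrt{v/c}.
\]
Then $\eps c^{1/15}\le\alpha\le v^{1/3}$. We call a quantity \textit{negligible} if it is $O(e^{-\gamma\alpha})$. This absorbs fixed powers of $c$. Define
\[
\tau_j=\ln\frac j{c-j},\qquad J=\{j:|\tau_j-\tau_v|\le1\},\qquad W(t)=e^{-\alpha(t-\tau_v)^2/2},\qquad \cL(u)=\int\dot u\,dF,
\]
and write $W_j=W(\tau_j)$. By \eqref{eq:T}, $\cL(u)$ is negligible whenever $du/dt$ is negligible on $[-T,T]$. For $j\in J$ we have $v/3\le j\le\min(3v,3c/4)$.

\medskip\noindent\textit{Step 1: a smooth comparison sequence.}
Let $\bar\theta_j=\frac\mu2\varphi_j+\mathrm{const}$, with the constant chosen so that $h=\sum_j(\theta_j-\bar\theta_j)B_j$ vanishes at $t=\tau_v$. By \eqref{eq:fdot},
\[
2\dot h=\mu\rho-E,\qquad\text{where}\quad 0\le\rho=G_0+1-G_c\le q^c+p^c .
\]
Since $\int_0^\pi\rho\,d\phi=2\varphi_0$, Equation~\eqref{eq:lin} shows that the constant is $O(c^{-1/2})$. So by \eqref{eq:phi},
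\begin{equation}
\bar\theta_j=\tfrac2\pi\arcsin\sqrt{j/c}+O(c^{-1/2}). \label{eq:bar}
\end{equation}
Together with \eqref{eq:b}, this gives
\begin{equation}
(\theta_j-\bar\theta_j)\,b_j\le-\gamma\sqrt{v/c}\;|b_j|\qquad(j\in J). \label{eq:sign}
\end{equation}
For $|t-\tau_v|\le1$ the function $\rho$ is negligible, so $h$ is nonincreasing there up to a negligible error. Thus $h$ has the sign of $\dot W$ there, up to such an error. At the other support points $\dot W$ is negligible. Finally, $\dot h\ge0$ on the support of $F$ by \eqref{eq:E}. Therefore
\begin{equation}
\cL(Wh)\ge\int|\dot Wh|\,dF-O(e^{-\gamma\alpha}). \label{eq:pos}
\end{equation}

\medskip\noindent\textit{Step 2: the effect of the weight $W$.}
Let $R=\sqrt{\alpha v}$. We claim that for each $j\in J$ there are numbers $k_{j,s}$ with
\begin{equation}
\cL(WB_j)=W_jb_j+W_j\sum_{|s|\le R}k_{j,s}\,b_{j+s}+O(e^{-\gamma\alpha}),\qquad|k_{j,s}|\le\frac{C\alpha\omega^2}{1+\omega^2s^2}, \label{eq:comm}
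\end{equation}
where $C$ does not depend on $\eps\le1$.

Put $x=t-\tau_j$. The function $\ln B_j$ of $t$ is maximal at $\tau_j$ and has second derivative $-cpq$. Also, at $t=\tau_j$ we have $B_{j+s+1}/B_{j+s}=\exp O((|s|+1)/v)$ for $|s|\le v/10$. So for $V=\gamma_0v$, with $\gamma_0$ a small absolute constant,
\begin{equation}
B_j\le e^{-\frac32V\min(x^2,1)},\qquad B_j\,e^{sx-s^2/(2V)}=\kappa_{j,s}B_{j+s}\quad(|s|\le R), \label{eq:shift}
\end{equation}
where the $\kappa_{j,s}\in(0,1]$ do not depend on $t$.

With $\sigma=\alpha(\tau_v-\tau_j)$ we have $|\sigma|\le\alpha$ and $W/W_j=e^{\sigma x-\alpha x^2/2}$. Consider the Gaussian transform
\[
\mathcal G[K](x)=e^{Vx^2/2}\sqrt{\frac V{2\pi}}\int_{\mathbb R}K(\xi)\,e^{-V\xi^2/2+iVx\xi}\,d\xi .
\]
It maps $e^{-is\xi}$ to $e^{sx-s^2/(2V)}$, and it maps
\[
M(\xi)=\sqrt{\frac V{V+\alpha}}\,\exp\frac{\sigma^2-2i\sigma V\xi+\alpha V\xi^2}{2(V+\alpha)}
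\]
to $W/W_j$. Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $K(\xi)=\sum_sk_se^{-is\xi}$ be the $2\pi$-periodic extension of $(M(\xi)-1)\chi(\xi/\omega)$. For $|\xi|\le2\omega$, each of $M-1$, $\omega M'$ and $\omega^2M''$ is $O(\alpha\omega)$. Two integrations by parts give $|k_s|\le C\alpha\omega^2/(1+\omega^2s^2)$. Now
\[
\frac{WB_j}{W_j}=B_j+\sum_{s\in\mathbb Z}k_sB_j\,e^{sx-s^2/(2V)}+B_j\,\mathcal G[M-1-K].
\]
Suppose $|x|\le1$. The last term is negligible, because $B_je^{Vx^2/2}\le1$, the function $M-1-K$ vanishes on $[-\omega,\omega]$ and is $O(e^{\alpha\xi^2/2})$, and $V\omega^2=\gamma_0\alpha$. The terms with $|s|>R$ have a negligible sum, because
\[
B_j\,e^{sx-s^2/(2V)}\le e^{-Vx^2-(s-Vx)^2/(2V)}\le e^{-s^2/(3V)}.
\]
If instead $|x|>1$, then all $B_{j+s}$ with $|s|\le R$ are themselves negligible. So in both cases
\[
WB_j-W_jB_j-W_j\sum_{|s|\le R}k_s\kappa_{j,s}B_{j+s}
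\]
is negligible. The same estimates apply to its $t$-derivative, which only adds factors $c^{O(1)}(1+|s|)$ or $c^{O(1)}(1+|\xi|)$. Applying $\cL$ proves \eqref{eq:comm}.

\medskip\noindent\textit{Step 3: $h$ is negligible near $\tau_v$.}
For $j\notin J$, the quantity $\cL(WB_j)$ is negligible, since $B_j$ is negligible for $|t-\tau_v|\le\frac12$ and $W$ is negligible elsewhere. For $j\in J$ and $|s|\le R$ we have $W_j\le CW_{j+s}$, since $\alpha R/v=\alpha\omega\le1$. Moreover $W_{j+s}$ is negligible if $j+s\notin J$. Summing \eqref{eq:comm} against $\theta_j-\bar\theta_j$ and using \eqref{eq:sign}, we get
\[
\cL(Wh)\le\bigl(C\eps^{3/2}-\gamma\bigr)\sqrt{v/c}\,\sum_{j\in J}W_j|b_j|+O(e^{-\gamma\alpha}).
\]
Fix $\eps$ so that the first term is at most $0$. By \eqref{eq:pos}, $\int|\dot Wh|\,dF$ is then negligible.

Let $\eta=\alpha^{-1/2}$, and consider the two intervals $\tau_v\pm[\eta,3\eta]$. The attack that outputs a one exactly at the tallies above $j$ scores at least $\mu$. By \eqref{eq:fdot} and \eqref{eq:phi}, this means that $\int B_{j+1/2}\,dF\ge1/(\pi c)$. Choose $j$ so that $B_{j+1/2}$ peaks within $O(1/v)$ of the middle of one of the intervals. Outside that interval $B_{j+1/2}\le e^{-\gamma v/\alpha}$, so the interval has mass at least $1/(4c)$. On both intervals $|\dot W|\ge\gamma$. Hence each contains a point where $h$ is negligible. As $h$ is nonincreasing up to a negligible error, it is negligible for all real $t$ with $|t-\tau_v|\le\eta$.

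\medskip\noindent\textit{Step 4: from $h$ back to $\theta$.}
Let $r=\gamma_1\omega$ for a small constant $\gamma_1$, and note that $2r\le\eta$. For real $t$ and small real $\xi$,
\[
B_j(t+i\xi)=B_j(t)\,e^{ij\xi}\,(q+pe^{i\xi})^{-c}.
\]
So $|h|\le2e^{Cvr^2}=2e^{C\gamma_1^2\alpha}$ on the complex disc of radius $2r$ around $\tau_v$. If $\gamma_1$ is small enough, Step 3 and the two-constants theorem make $h$ negligible on the disc of radius $r$. Thus
\begin{equation}
\sum_j(\theta_j-\bar\theta_j)B_j(\tau_v)\,e^{ij\xi}\quad\text{is negligible for }|\xi|\le r. \label{eq:freq}
\end{equation}
Fix a nonzero real Schwartz function $\Psi_0$ with spectrum in $[-\frac12,\frac12]$. Let $\Psi(x)=(L^2-x^2)\Psi_0(x)^2$, with $L$ so large that $\int\Psi>0$, and put $\psi_j=B_j(\tau_v)\Psi(r(j-v))$. By \eqref{eq:freq} and Fourier inversion, $\sum_j(\theta_j-\bar\theta_j)\psi_j$ is negligible.

We have $r\to0$ and $r^2v\to\infty$. The ratio $B_j(\tau_v)/B_v(\tau_v)$ is at most $1$, and by \eqref{eq:bar} the ratio $\bar\theta_j/\bar\theta_v$ is $O(1+r|j-v|)$. Both ratios tend to $1$ when $r(j-v)$ stays bounded. Dominated convergence gives
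\[
\sum_j\bar\theta_j\psi_j\sim\frac{\bar\theta_vB_v(\tau_v)}r\int\Psi\ \ge\ c^{-C},
\]
and likewise with $1-\bar\theta$ in place of $\bar\theta$. So $\sum_j\theta_j\psi_j>0$ and $\sum_j(1-\theta_j)\psi_j>0$. But $\psi_j\le0$ for $|j-v|\ge L/r$. Hence within distance $L/r=O((vc)^{1/6})=O(c^{1/3})$ of $v$, there is a tally with $\theta_j>0$ and a tally with $\theta_j<1$.
\end{proof}

Let $r_1\le r_2\le\cdots$ be the real zeros of $b$, with multiplicity. Put $r_l=0$ for $l\le0$, and $r_l=c$ when $l$ exceeds the number of zeros. By \eqref{eq:b} and Lemma~\ref{lem:runs},
\begin{equation}
r_{l+1}-r_l\le D:=Cc^{1/3}\qquad\text{for all }l. \label{eq:gap}
\end{equation}
Since $r_{2m}=c$, we obtain $m\ge c/(2D)$, which is the lower bound of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:main}: the upper bound}\label{sec:upper}

We will derive from $b$ an exponential sum with almost $2m$ zeros, and move these zeros by $O(D)$. Pairing the result with a part of $E$ shows that it is not too small near any prescribed place. Jensen's formula then limits the number of zeros near that place.

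\subsection{Descartes systems}

An ordered family of functions is a \textit{Descartes system} if all minors $\det[u_j(x_i)]$ with increasing indices and nondecreasing points are positive, where successive derivatives are used at repeated points. Real exponentials, ordered by exponent, form such a system~\cite{karlin}. We use three standard facts. The first two follow from Cramer's rule, and the third is the conformal decomposition of~\cite{rock}.
\begin{itemize}
\item[(D1)] A nontrivial combination of $k+1$ members has at most $k$ zeros. If it has $k$, its coefficients alternate strictly in sign, and to the left of its zeros it has the sign of its first coefficient.
\item[(D2)] Let $x_0<\dots<x_k$ and all $d_i>0$. Suppose that $u\mapsto\sum_i(-1)^id_iu(x_i)$ annihilates $k$ members. Then it is positive on every other member that is preceded by an even number of these.
\item[(D3)] A combination of $N$ members with $k$ prescribed zeros is a sum of at most $N$ combinations that have these zeros and exactly $k+1$ terms, each term having the same sign as in the original.
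\end{itemize}

\begin{lemma}\label{lem:desc}
If $-\frac12<z_0<\dots<z_k<c+\frac12$, then $G_{z_0},\ G_{z_1}-G_{z_0},\ \dots,\ G_{z_k}-G_{z_{k-1}},\ 1-G_{z_k}$ is a Descartes system on $(0,\pi)$.
\end{lemma}

\begin{proof}
Take a nontrivial combination of $s$ consecutive members, of which $e\in\{0,1,2\}$ are end members. It vanishes at $2-e$ endpoints of $[0,\pi]$. Its derivative is $q^c$ times a combination of $s+1-e$ exponentials $e^{z_it}$. By Rolle's theorem and (D1), it has at most $s-1$ zeros in $(0,\pi)$. So minors with consecutive columns never vanish. They are positive, because as $\phi\to0$ the members behave like positive multiples of the increasing powers $1,\phi^{2z_0+1},\dots,\phi^{2z_k+1}$.

Fekete's lemma~\cite[Chapter~2]{karlin} states that all maximal minors of an $s\times N$ matrix are positive, provided that those with consecutive columns are, and that all maximal minors of the first $s-1$ rows are. Induction on $s$ finishes the proof.
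\end{proof}

We also need a division formula. If $U(z)=\int e^{sz}d\zeta(s)$ for a compactly supported signed measure $\zeta$, and $U(y)=0$, then
\begin{equation}
\frac{U(z)}{y-z}=\int e^{sz}\zeta_1(s)\,ds,\qquad\zeta_1(s)=e^{-ys}\int_{s'\le s}e^{ys'}d\zeta(s'). \label{eq:div}
\end{equation}
Here $\zeta_1$ vanishes outside the convex hull of the support of $\zeta$. By Rolle's theorem it has fewer sign changes than $\zeta$.

\begin{lemma}\label{lem:move}
Fix $s_0<\dots<s_k$ in $[-T,T]$. For $Y=(y_1\le\dots\le y_k)$, let $U_Y(z)=\sum_i(-1)^id_i(Y)e^{s_iz}$ be the sum with zeros $Y$ and $d_0=1$. If $Y$ and $Y'$ have positive entries and $|y_l-y_l'|\le\Delta$ for all $l$, then
\[
d_i(Y')\le e^{2T\Delta}d_i(Y),\qquad U_{Y'}(0)\ge U_Y(0)\exp\Bigl(-\Delta\sum_l1/y_l'\Bigr).
\]
\end{lemma}

\begin{proof}
Suppose the zeros are simple, and move one of them from $y$ to the right without passing another. The new sum minus the old one has $k$ terms and vanishes at the other $k-1$ zeros. At $y$ it has the sign of the new sum. By (D1), the move therefore decreases each $d_i$ with $i\ge1$, and increases the sum to the left of all zeros. By continuity, this monotonicity extends to any two coordinatewise ordered lists of real zeros.

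Now $Y'\ge Y-\Delta$, and $U_{Y-\Delta}(z)=e^{-s_0\Delta}U_Y(z+\Delta)$. This gives the first inequality, as well as $U_{Y'}(-\Delta)\ge e^{-s_0\Delta}U_Y(0)$. Applying \eqref{eq:div} $k$ times shows that $U_{Y'}(z)/\prod_l(y_l'-z)$ is the transform of a nonnegative density on $[s_0,s_k]$. Hence
\[
U_{Y'}(0)\ge e^{s_0\Delta}\,U_{Y'}(-\Delta)\prod_l(1+\Delta/y_l')^{-1},
\]
and the second inequality follows.
\end{proof}

\subsection{Counting the points}

Put $H=D\ln c$, and $\Pi(z)=\max_p p^zq^{c-z}=(z/c)^z(1-z/c)^{c-z}$ for $0\le z\le c$. By Section~\ref{sec:lower}, $m$ is large.

\medskip\noindent\textit{Step 1: a sparse part of $E$.}
Let $\beta_{-1}=G_0$, $\beta_c=1-G_c$, and $\beta_j=B_{j+1/2}$ for $0\le j<c$. These functions sum to $1$, and form a Descartes system by Lemma~\ref{lem:desc}. By \eqref{eq:fdot},
\[
E=\sum_{j=-1}^ce_j\beta_j,\qquad e_{-1}=e_c=\mu,\qquad e_j=\mu-\frac{2(\theta_{j+1}-\theta_j)}{\lambda_j}=O(c)\quad(0\le j<c).
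\]
Apply (D3) with double zeros at the $m$ support points. One of the summands is
\[
\tilde E=\sum_{l=0}^{2m}\tilde e_l\,\beta_{j_l},\qquad-1=j_0<j_1<\dots<j_{2m},\qquad\tilde e_0\ge\frac\mu{c+2},\qquad|\tilde e_l|=O(c).
\]
By (D1), $\tilde E\ge0$, and both $\tilde e_l$ and $e_{j_l}$ have sign $(-1)^l$.

Put $z_l=j_l+\frac12$ for $1\le l\le2m-1$. We claim that $b$ has at least $2m-3$ real zeros, and that
\begin{equation}
|z_l-r_l|\le3D. \label{eq:match}
\end{equation}
Let $0<i<c$. If $\theta_i=1$, then $e_{i-1}\le\mu\le e_i$. So by \eqref{eq:b}, $e_{i-1}>e_i$ implies $b(i)\ge0$. Similarly $e_{i-1}<e_i$ implies $b(i)\le0$. Hence there are integers $i_l\in(j_l,j_{l+1}]$, for $1\le l\le2m-2$, with $(-1)^lb(i_l)\ge0$.

An analytic function whose signs alternate weakly at $s+1$ points has at least $s$ zeros, with multiplicity, in the closed interval they span. So $b$ has at least $l-1$ zeros in $[i_1,i_l]$, and at least $2m-2-l$ in $[i_l,i_{2m-2}]$. It has at most $2m-1$ in total. Therefore $r_{l-1}\le i_l\le r_{l+2}$. It follows that $r_{l-2}\le j_l\le r_{l+2}$ for $1\le l\le2m-1$, and \eqref{eq:gap} gives the claim.

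\medskip\noindent\textit{Step 2: a sparse part of $b$.}
The sum $\sum_ka_k(r_1-cp_k)e^{t_kz}$ vanishes at $r_1$, and its coefficients change sign once, from positive to negative. So \eqref{eq:div} gives
\[
\frac{b(z)}{z-r_1}=\sum_ka_ke^{t_kz}-\int_{t_1}^{t_m}e^{sz}\zeta_1(s)\,ds,\qquad\zeta_1\ge0 .
\]
This function has the $2m-4$ zeros $Y=(r_2,\dots,r_{2m-3})$. Its value at $0$ is at least
\[
\sum_ka_kp_k=\int\sqrt{pq}\,q^{c-1}\,dF\ge\frac1{\pi c},
\]
because the attack with $f=1-q^c$ scores at least $2/\pi$.

By Carath\'eodory's theorem, we can replace $\zeta_1(s)\,ds$ by at most $2m-3$ positive point masses in $[t_1,t_m]$, keeping these zeros and this value. Apply (D3), and take the summand that is largest at $0$. This is a sum $U$ with $2m-3$ exponents $s_0<s_1<\cdots$ in $[-T,T]$, with zeros $Y$, and with $U(0)\ge c^{-C}$. By (D1) its first coefficient is positive. \textit{Every positive term of $U$ has some $t_k$ as its exponent, and a coefficient of at most $a_k$.}

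By \eqref{eq:T}, the positive terms of $U$ sum to at most $\pi c\,\Pi(z)$ on $[0,c]$. At a point of $Y$ the negative terms have the same total size as the positive ones. Every $z\in[0,c]$ is within $3D$ of such a point, and over this distance each term changes by a factor of at most $e^{3DT}$. So on $[0,c]$ the absolute values of all terms of $U$ sum to at most $e^{CH}\Pi(z)$.

\medskip\noindent\textit{Step 3: moving the zeros.}
Delete any three consecutive entries from $z_1,\dots,z_{2m-1}$, and call the remaining list $Y'$. By \eqref{eq:gap} and \eqref{eq:match}, corresponding entries of $Y$ and $Y'$ differ by at most $5D$. Also $y_l'\ge l-\frac12$. Let
\[
\tilde U(z)=\sum_i(-1)^id_ie^{s_iz}
\]
have zeros $Y'$, and the same exponents and first coefficient as $U$. Lemma~\ref{lem:move} gives
\begin{equation}
\tilde U(0)\ge e^{-CH},\qquad\sum_id_ie^{s_iz}\le e^{CH}\,\Pi(z)\quad(0\le z\le c). \label{eq:U}
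\end{equation}
We claim that at one of the three deleted points $z_*$,
\begin{equation}
|\tilde U(z_*)|\ge e^{-CH}\,\Pi(z_*). \label{eq:large}
\end{equation}

For a function $u$ of $t$, define $\Lambda(u)=\sum_i(-1)^id_i(1+e^{s_i})^c\,u(s_i)$. Then $\Lambda(B_z)=\binom cz\tilde U(z)$, so $\Lambda$ annihilates the $2m-4$ functions $\beta_{j_l}$ with $z_l\in Y'$. The positive terms of $\Lambda$ sit at support points, where $\tilde E=0$. Since $\tilde E\ge0$ everywhere, $\Lambda(\tilde E)\le0$. By (D2), $\tilde e_{2m}\Lambda(\beta_{j_{2m}})>0$. So the three deleted indices contribute at most $-\tilde e_0\Lambda(G_0)$ to $\Lambda(\tilde E)$, and one of them satisfies
\[
\binom c{z_*}|\tilde U(z_*)|\ge c^{-C}\Lambda(G_0).
\]
As $\binom c{z_*}\Pi(z_*)=\max B_{z_*}\le1$, it remains to show that $\Lambda(G_0)\ge e^{-CH}$.

Formula \eqref{eq:G} is analytic in $z$ on the disc $|z|\le2$, and there $|G_z|\le c^Cq^c$ for $|t|\le T$. So $|\Lambda(G_z)|\le e^{CH}$ on this disc, by \eqref{eq:U}. For $-\frac12<z<0$, apply (D2) to the system of Lemma~\ref{lem:desc} with parameters $z,0,1,\dots,c$. Its first two members are $G_z$ and $G_0-G_z$, so $0<\Lambda(G_z)<\Lambda(G_0)$. The two-constants theorem now gives
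\[
e^{-CH}\le\tilde U(0)=\Lambda(G_{1/2})\le\Lambda(G_0)^\kappa\,e^{CH}
\]
for an absolute $\kappa>0$. This proves \eqref{eq:large}.

\medskip\noindent\textit{Step 4: Jensen's formula.}
Put $v_*=z_*(c-z_*)/c$ and $t_*=\ln(z_*/(c-z_*))$, and suppose $v_*\ge H$. The Kullback-Leibler divergence is at most the $\chi^2$-divergence, so
\[
\ln\Pi(z)-\ln\Pi(z_*)-t_*(z-z_*)\le(z-z_*)^2/v_*\qquad(0\le z\le c).
\]
The complex disc $|z-z_*|\le\sqrt{Hv_*}$ has real parts in $[0,c]$. By \eqref{eq:U} and \eqref{eq:large}, the function $e^{-t_*(z-z_*)}\tilde U(z)/\tilde U(z_*)$ is bounded by $e^{CH}$ on this disc, and it equals $1$ at the center. By Jensen's formula it has $O(H)$ zeros in the disc of half the radius. Its zeros include all but three of the $z_l$. So only $O(H)$ of the $z_l$ lie within $\frac12\sqrt{Hv_*}$ of $z_*$.

In the coordinate $2\arcsin\sqrt{z/c}$, this neighborhood contains all points within $\frac13\sqrt{H/c}$ of $z_*$. Cut $[0,\pi]$ into $O(\sqrt{c/H})$ intervals of at most that length. Each interval contains $O(H)$ points that occur as $z_*$ with $v_*\ge H$. Only $O(H)$ half-integers have $v_*<H$. Among any three consecutive $z_l$, at least one occurs as $z_*$. Therefore
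\[
m=O\bigl(H+\sqrt{cH}\bigr)=O\bigl(c^{2/3}\sqrt{\ln c}\bigr).
\]
Finally, $0<\theta_j<1$ implies $b(j)=0$ by \eqref{eq:b}, and this happens for at most $2m-1$ tallies. Together with Lemma~\ref{lem:runs}, this completes the proof of Theorem~\ref{thm:main}. \qed

\section{Code lengths}\label{sec:length}

The usual Gaussian estimate of the code length constant is $d_\ell\approx2/\tilde\mu^2$~\cite{skoric}. For $F_c^\circ$, the usual exponential moment argument~\cite{tardos} is accurate enough to keep a gain of order $c^{-1/2}$.

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $\mu^\circ=2/N^\circ$, $\lambda=\mu^\circ/c$, $\eta=c^{-1/2}(\ln c)^{-1/4}$ and $Z=(1-\eta)\ell\lambda$.

Given the biases and the pirate output, the scores of an innocent user are independent. They have mean $0$, variance $1$, third absolute moment at most $(p_iq_i)^{-1/2}$, and size at most $2\sqrt c$. We also have $\int(pq)^{-1/2}dF_c^\circ=O(\ln c)$. Use $e^x\le1+x+x^2/2+|x|^3$ for $|x|\le1$, and average over the independent biases. The total score $S$ of the user then satisfies
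\[
\Pr(S>Z)\le e^{-\lambda Z}\,\mathbb Ee^{\lambda S}\le\exp\Bigl(-\tfrac12\ell\lambda^2\bigl(1-o(c^{-1/2})\bigr)\Bigr).
\]
By \eqref{eq:N} and $4\pi/3>4$,
\[
\tfrac12\ell\lambda^2\ge\frac{\pi^2-4/\sqrt c}{(N^\circ)^2}\,\ln(n/\eps_1)\ge\bigl(1+\gamma c^{-1/2}\bigr)\ln(n/\eps_1).
\]
So for large $c$, each innocent user is accused with probability at most $\eps_1/n$.

Now consider $c'\le c$ pirates with tallies $\sigma_i$. Let $T_i=(\sigma_i-c'p_i)/\sqrt{p_iq_i}$ and $\bar T_i=\mathbb E[T_i\mid\sigma_i]$, so that $\mathbb ET_i^2\le c$. Their total score is
\[
\sum_i(2y_i-1)\bar T_i+\sum_i(2y_i-1)(T_i-\bar T_i).
\]
Bound each term of the first sum from below by its minimum over the permitted $y_i$. These minima are independent, have variance at most $c$, and have mean $\tilde\mu_{c'}(F_c^\circ)\ge\tilde\mu_c(F_c^\circ)\ge\mu^\circ$. Given the codewords of the pirates and their output, the terms of the second sum are independent and centered, so its variance is at most $\ell c$. By Chebyshev's inequality, the total is at most $cZ=(1-\eta)\ell\mu^\circ$ with probability $O(c/(\ell\eta^2))=O((\ln c)^{-1/2})$. Otherwise some pirate is accused.
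\end{proof}

\section{Conclusion}\label{sec:disc}

The Gauss-Legendre distributions are the best among those that make the expected coalition score independent of the attack. For large coalitions that requirement costs both score and points. The optimal distributions gain $\Theta(c^{-1/2})$ over the arcsine distribution instead of $O(c^{-1})$, and have $c^{2/3+o(1)}$ points instead of $\lceil c/2\rceil$.

Our two bounds on the number of points differ by a factor of order $\sqrt{\ln c}$. We expect the lower bound to give the true order, but have not proved this. We have also not determined the constant in the $c^{-1/2}$ term, or whether the optimal distribution is unique. For $10\le c\le26$, the criterion in Section~\ref{sec:value} reduces the optimality of $F_c^{\rm GL}$ to a finite computation, which we have not carried out.

\begin{thebibliography}{99}
\bibitem{am} M.~C. Abbott and B.~B. Machta. A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. \textit{J. Stat. Phys.}, 2019. arXiv:1710.09351.
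\bibitem{at} E.~Amiri and G.~Tardos. High rate fingerprinting codes and the fingerprinting capacity. \textit{SODA}, 2009.
\bibitem{dytso} A.~Dytso, S.~Yagli, H.~V. Poor, and S.~Shamai. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. \textit{IEEE Trans. Inf. Theory} 66, 2020.
\bibitem{favano} A.~Favano, M.~Baniasadi, I.~Zieder, L.~Barletta, and A.~Dytso. The binomial channel: on capacity, optimal inputs, and beta-binomial approximation. arXiv:2607.02683, 2026.
\bibitem{fp} K.-J. F\"orster and K.~Petras. On estimates for the weights in Gaussian quadrature in the ultraspherical case. \textit{Math. Comp.} 55:243--264, 1990.
\bibitem{hhi} M.~Hagiwara, G.~Hanaoka, and H.~Imai. A short random fingerprinting code against a small number of pirates. \textit{AAECC}, 2006.
\bibitem{hm} Y.-W. Huang and P.~Moulin. On the saddle-point solution and the large-coalition asymptotics of fingerprinting games. \textit{IEEE Trans. Inf. Forensics Security} 7, 2012.
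\bibitem{karlin} S.~Karlin. \textit{Total Positivity}. Stanford University Press, 1968.
\bibitem{ldw13} T.~Laarhoven and B.~de Weger. Discrete distributions in the Tardos scheme, revisited. \textit{IH\&MMSec}, pp.~13--18, 2013. arXiv:1302.1741.
\bibitem{ldw14} T.~Laarhoven and B.~de Weger. Optimal symmetric Tardos traitor tracing schemes. \textit{Des. Codes Cryptogr.} 71, 2014. arXiv:1107.3441.
\bibitem{nuida07} K.~Nuida, M.~Hagiwara, H.~Watanabe, and H.~Imai. Optimization of memory usage in Tardos's fingerprinting codes. arXiv:cs/0610036; conference version in \textit{Information Hiding}, 2007.
\bibitem{nuida09} K.~Nuida et al. An improvement of discrete Tardos fingerprinting codes. \textit{Des. Codes Cryptogr.} 52, 2009.
\bibitem{osd} J.-J. Oosterwijk, B.~\v{S}kori\'c, and J.~Doumen. A capacity-achieving simple decoder for bias-based traitor tracing schemes. \textit{IEEE Trans. Inf. Theory} 61, 2015.
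\bibitem{ransford} T.~Ransford. \textit{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{rock} R.~T. Rockafellar. The elementary vectors of a subspace of $R^N$. In \textit{Combinatorial Mathematics and its Applications}, 1969.
\bibitem{skoric} B.~\v{S}kori\'c, S.~Katzenbeisser, and M.~U. Celik. Symmetric Tardos fingerprinting codes for arbitrary alphabet sizes. \textit{Des. Codes Cryptogr.} 46, 2008.
\bibitem{so} B.~\v{S}kori\'c and J.-J. Oosterwijk. Binary and $q$-ary Tardos codes, revisited. Cryptology ePrint Archive 2012/249.
\bibitem{tardos} G.~Tardos. Optimal probabilistic fingerprint codes. \textit{STOC}, 2003.
\end{thebibliography}

\end{document}
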